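# How Many Evaluations Does a Metric-Agnostic Fairness Test Need? Exact Limits Under a Sensitivity Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

A metric-agnostic fairness test learns about a metric only by evaluating it on data sets of its choice. We determine how powerful such a test can be. The test has $n$ i.i.d. records and $k$ evaluations. It must have level $\alpha$ for every distribution and every bounded metric that one record can move by at most a known amount $b$. The hypothesis concerns the expected disparity in an audit of $m\approx\lambda n$ records.

For fixed $k$, $0<\lambda<1$ and $n^{-1/2}\ll b\ll1$, we find the exact limiting power of the best adaptive test. The result holds against every nonatomic alternative with sensitivity at most $b/2$ whose disparity converges to a positive constant. The optimal power is $\alpha$ divided by a Gaussian orthant probability, capped at one. When $\lambda k$ is an integer it has a closed form, and balanced overlapping subsamples are optimal.

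For budgets growing at most polynomially, $k$ evaluations improve on the worst-case resolution $\min(1,b\sqrt n)$ by a factor of at most $k^{1-\lambda+o(1)}$. This factor is attained for concentrated disparities well above $b\log k$. When $m=n$, no finite budget improves the order of that resolution.

## 1 Introduction

Fairness audits compare groups using error rates, ranking metrics, calibration scores, and sometimes the output of an entire retraining pipeline. Deriving a separate test for each metric is impractical. DiCiccio, Vasudevan, Basu, Kenthapadi and Agarwal [1] therefore asked for a test into which any metric can be plugged.

They proposed a permutation test studentized by the bootstrap, and proved asymptotic validity of studentized tests for the AUC and the false negative rate. Their general algorithm evaluates the metric in two nested resampling loops, which is costly enough that their implementation uses a shortcut. This leaves two questions.

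- **What can a test guarantee when it does not know the form of the metric?** Theorems for individual metrics do not cover an interface that accepts arbitrary code.
- **What is the best use of $k$ evaluations?** A test could permute, bootstrap, subsample or synthesize records, and could choose each data set after seeing earlier answers.

We answer both for metrics with a known range and a known bound on the effect of one record. Theorem 1 gives the limiting optimal power for a fixed budget, separately for each alternative in the regimes stated there. Theorem 2 solves the resulting design problem when $\lambda k$ is an integer or at most one. Theorem 3 gives the sharp exponent for growing budgets: in its regime, $k$ evaluations on half-samples give the resolution of about $\sqrt k$ independent audits.

The bounds on power apply to every adaptive procedure, even one tailored to the alternative. To our knowledge, the optimal trade-off between power, sample size and number of evaluations was not previously known in this model.

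Section 2 defines the model, and Section 3 states the main results and a test that attains them. Section 4 treats full-sample methods such as the bootstrap. Related work and conclusions follow in Sections 5 and 6. All proofs are in the Appendix.

## 2 Preliminaries

### 2.1 Background

A *record* holds a user's group, features, label and score. We observe i.i.d. records $X_1,\dots,X_n$ from a law $P$ on a standard Borel space.

A *metric* is a measurable function $T$ from finite multisets of records to $[-1,1]$. Positive values indicate a disparity in favor of group A. The metric has *sensitivity* at most $b$ if adding or deleting one record changes it by at most $b$. For example, the gap in precision among each group's top $K$ records has sensitivity $1/K$. A gap in false negative rates, with denominators floored at a multiple of $n$, has sensitivity $O(1/n)$.

Fix an audit size $m\le n$ and write $T_m=T(X_1,\dots,X_m)$. We consider
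$$H_{\rm mean}:\ \mathbb E T_m\le0\qquad\text{and}\qquad H_{\rm med}:\ \mathbb P(T_m>0)\le\tfrac12 .$$
If $T_m$ is unbiased for a population gap, then $H_{\rm mean}$ is the one-sided weak null of [1]. For top-$K$ metrics and retrained models, the target itself depends on $m$.

A *$k$-evaluation test* knows $n,m,b$ and sees the data and a random seed. It adaptively chooses $k$ arbitrary finite data sets, receives the value of $T$ on each, and then decides. It has *level $\alpha$* if it rejects with probability at most $\alpha$ for every pair $(T,P)$ in the null with sensitivity at most $b$.

An *alternative* is a pair $(T,P)$ with $P$ nonatomic and $T$ of sensitivity at most $b/2$. One continuous feature is enough to make $P$ nonatomic. We write $\beta^*$ for the supremum of the power against this pair over all level-$\alpha$, $k$-evaluation tests.

Limits are taken as $n\to\infty$ with $\alpha\in(0,1)$ fixed. The objects $m,b,T,P$ may depend on $n$. We use $\Phi$ and $\varphi$ for the standard normal distribution function and density, and $Z$ for a standard normal variable.

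### 2.2 An Illustrative Example

Suppose each record carries a hidden sign. Consider a metric that reports a disparity unless its input consists of about $m$ genuine records whose signs have a positive sum. About half of all fresh audits then show no disparity. A test discovers this only if one of its queries has a positive sum.

With $m=n/2$, two independent half-samples both have negative sums with probability about $1/3$. For complementary halves the probability is about $1/4$. With $m=n$ there is only one sum to inspect, so the probability stays near $1/2$ for any budget. Our results show that this example is the worst case.

### 2.3 Overlap Matrices

Let $\mathcal C_{k,\lambda}$ be the polytope of matrices $\Sigma_{ij}=\mathbb P(E_i\cap E_j)/\lambda$, where $E_1,\dots,E_k$ range over events of probability $\lambda$. These matrices describe the possible overlaps of $k$ subsamples that each contain a fraction $\lambda$ of the data. For $G\sim N(0,\Sigma)$, put
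$$Q_\Sigma(p)=\mathbb P\Big(\max_{j\le k}G_j\le\Phi^{-1}(p)\Big),\qquad \omega_{k,\lambda}(p)=\min_{\Sigma\in\mathcal C_{k,\lambda}}Q_\Sigma(p).$$
The function $Q_\Sigma(p)$ is continuous in $\Sigma$ and $k$-Lipschitz in $p$. By Slepian's inequality it increases with the off-diagonal entries of $\Sigma$, so $\omega_{k,\lambda}(p)\ge p^k$.

## 3 Optimal Tests for Fairness

### 3.1 A Fixed Budget

**Theorem 1.** *Fix $k$ and let $m/n\to\lambda\in(0,1)$.*

*(a) Suppose $b\to0$, $b\sqrt n\to\infty$, and the alternative satisfies $T_m\to\delta>0$ in probability. Then for $H_{\rm mean}$,*
$$\beta^*\to\min\left\{1,\ \frac{\alpha}{\omega_{k,\lambda}\big(1/(1+\delta)\big)}\right\}.$$

*(b) Suppose the alternative satisfies $T_m/b\to+\infty$ and $T_m/(b\sqrt n)\to0$ in probability. Then for $H_{\rm med}$,*
$$\beta^*\to\min\left\{1,\ \frac{\alpha}{\omega_{k,\lambda}(1/2)}\right\}.$$

Both parts cover disparities between two scales. The lower scale $b$ is the effect of one record. Far above the upper scale $b\sqrt n$, one evaluation and McDiarmid's inequality already suffice. In between, the answer does not depend on $b$ or on the form of the metric.

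### 3.2 The Best Design

**Theorem 2.** *Let $k\ge2$, $\lambda,p\in(0,1)$ and $\rho=(\lambda k-1)_+/(k-1)$. Then*
$$\omega_{k,\lambda}(p)\ \ge\ \mathbb E\left[\Phi\left(\frac{\Phi^{-1}(p)-\sqrt\rho\,Z}{\sqrt{1-\rho}}\right)^{k}\right].$$
*If $\lambda k\le1$, equality holds and is attained by disjoint subsamples. If $\lambda k$ is an integer, equality holds and is attained by placing each record in exactly $\lambda k$ subsamples, using all such patterns equally often.*

Independent random subsamples have correlation $\lambda>\rho$, so they are suboptimal in these cases.

For example, take $k=19$ and $\lambda=10/19$. Then $\rho=1/2$ and $\omega_{k,\lambda}(1/2)=\mathbb E\,\Phi(Z)^{19}=1/20$. The optimal power in Theorem 1(b) is therefore exactly $\min\{1,20\alpha\}$. Disjoint subsamples reach full power at the 5% level only when $\lambda\le1/5$.

### 3.3 Growing Budgets

Let
$$v=\min\{1,b\sqrt n\}$$
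be the resolution available from the worst-case bounds alone.

**Theorem 3.** *Consider $H_{\rm mean}$. Let $m/n\to\lambda\in(0,1)$, $k\to\infty$ and $\log k=O(\log n)$. Fix $\gamma>0$ and put $\delta=v\,k^{-\gamma}$.*

*(a) If $\gamma>1-\lambda$, then $\beta^*\to\alpha$ against every alternative with $\mathbb ET_m=O(\delta)$.*

*(b) If $\gamma<1-\lambda$ and $b\log k=o(\delta)$, there is a nonadaptive $k$-evaluation test whose worst-case null rejection probability tends to zero. For large $n$, its power against every alternative is at least $1-k\,\mathbb P(T_m<2\delta)$.*

For instance, declare $b=n^{-1/2}$. Take a metric whose actual sensitivity is $O(1/n)$ and whose expected disparity is $n^{-a}$, where $0<a<1/2$. By Theorem 3 and McDiarmid's inequality,
$$k=n^{a/(1-\lambda)+o(1)}$$
evaluations are necessary and sufficient for detection. The disparity is far above its sampling error, so this cost comes from not knowing the form of the metric.

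### 3.4 A General Algorithm

A *design* is a family $S_1,\dots,S_k\subset[N]$ of sets of a common size $\ell$. Its overlap matrix is $\Sigma_{ij}=|S_i\cap S_j|/\ell$. The balanced design of Theorem 2 has one position for each subset of $[k]$ of size $\lambda k$.

> **Algorithm 1: Testing fairness with $k$ evaluations**
>
> Input: a design with $\ell/N\ge m/n$, a threshold $y$ and a margin $r$.
>
> 1. Form $L=\lfloor m/\ell\rfloor$ disjoint blocks of $N$ records.
> 2. Let $D_j$ contain the records in positions $S_j$ of every block.
> 3. Evaluate $T(D_1),\dots,T(D_k)$.
> 4. Flag a disparity if $\min_jT(D_j)\ge y+rb$.

**Theorem 4.** *For every design with nonsingular $\Sigma$ and every $\eta>0$, there is a margin $r$, depending only on the design and $\eta$, with the following property. For all admissible $n,m$, all $y,b,P$, all $p\in(0,1)$ and all metrics of sensitivity at most $b$,*
$$\mathbb P(T_m>y)\le p\quad\Longrightarrow\quad\mathbb P(\text{Algorithm 1 flags})\le Q_\Sigma(p)+\eta .$$

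After a flag, reject with probability $\min\{1,\alpha/(Q_\Sigma(p)+\eta)\}$. This test has level $\alpha$ in finite samples. Suitable choices of the inputs come arbitrarily close to the limits in Theorem 1. We have not optimized $r$, and the value given by the proof may be large.

## 4 Comparison With Permutation Methods and the Bootstrap

The permutation and bootstrap procedures in [1] calibrate the full-sample statistic, which corresponds to $m=n$. In this case more evaluations do not help.

**Theorem 5.** *Let $m=n$, and allow any finite budget $k=k_n$.*

*(a) Under the remaining assumptions of Theorem 1(a) and 1(b), $\beta^*$ tends to $\min\{1,\alpha(1+\delta)\}$ and $\min\{1,2\alpha\}$, respectively. One evaluation attains each limit.*

*(b) For $H_{\rm mean}$ and any $b>0$, we have $\beta^*\to\alpha$ against every alternative with $\mathbb ET_n=o(v)$. Any test whose power tends to one against such an alternative has worst-case null rejection probability tending to one.*

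Part (b) applies to every finite combination of permuting, bootstrapping and jackknifing. It does not contradict the theorems of [1], which concern fixed regular metrics. It shows that they cannot be extended to a guarantee that is uniform over all metrics of a given sensitivity, for any test that consistently detects disparities of order $o(v)$.

## 5 Related Work

**Resampling.** Studentized permutation tests [1, 2] and subsampling [3] rely on limit laws. He and Lam [4] study optimal intervals from a fixed number of evaluations under asymptotic normality. Paul and Kuchibhotla [5] bound the coverage of resampling intervals with finitely many resamples.

The HulC [6] and its generalization [7] need only median unbiasedness, but use disjoint batches. Theorems 1(b) and 2 show that disjoint batches are optimal when $\lambda k\le1$, and determine what is possible beyond that. Inference from subsample values goes back to Hartigan [8], and balanced replication to McCarthy [9].

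**Black-box limits.** The closest work is that of Luo and Barber [10]. They bound the power of black-box tests of a learning algorithm's risk by $\alpha$ times a factor exponential in $n/m$, however often the algorithm is run. They also study budgets for testing stability [11].

In our model, the sensitivity bound replaces a sample-size barrier of this kind with a computational one, since $\omega_{k,\lambda}(p)\to0$ as $k\to\infty$ for every $\lambda<1$. Our converse uses the standard device of replacing $P$ by a large random pool, as in [12]. We add to it a hidden statistic that reduces every adaptive strategy to an overlap matrix.

**Gaussian inequalities.** Theorem 4 adapts the inductive method of De, Mossel and Neeman [13] to the multi-function noise stability inequalities of Isaksson and Mossel [14] and Neeman [15]. Lemma 3 is a form of reverse hypercontractivity [16] for slowly varying functions.

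Lemma 2 is Mulgund's resolution of the weak simplex conjecture [17], and its first step is a case of the centered Gaussian correlation inequality of Nakamura and Tsuji [18]. We include that argument for completeness and claim no novelty for it.

## 6 Conclusion

Under a sensitivity bound, the optimal power of a metric-agnostic test is governed by how $k$ subsamples can overlap. We found it exactly for fixed budgets in the regimes of Theorem 1, and found the sharp exponent for polynomial budgets.

These limits concern tests that must be valid for the whole class of metrics. The metrics in the converse are adversarial and vary with $n$. An auditor who knows more, for instance that the target is the same at all sample sizes, can do better. We leave open the exact power when the disparity is comparable to $b$ or to its own sampling error.

## Appendix

We use the following classical facts.

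- **Hoeffding [19].** Let $g$ be a bounded symmetric function of $\ell$ i.i.d. records. Its conditional expectation given $o$ of them has variance at most $(o/\ell)\operatorname{Var}g$. Its average over all $\ell$-subsets of $N$ i.i.d. records has variance at most $(\ell/N)\operatorname{Var}g$.
- **McDiarmid.** If $g$ is a function of independent variables and changing the $i$th moves it by at most $c_i$, then $\mathbb P(g-\mathbb Eg>x)\le\exp(-2x^2/\sum c_i^2)$.
- **Šidák.** A centered Gaussian vector satisfies $\mathbb P(|G_i|\le x_i\text{ for all }i)\ge\prod_i\mathbb P(|G_i|\le x_i)$.

### A.1 A Bound for All Adaptive Tests

Let $\varepsilon_1,\dots,\varepsilon_n$ be uniform signs, independent of each other and of the data. Put $S(J)=\sum_{i\in J}\varepsilon_i$. For real $t$ define
$$T^*=\max\Big\{-1,\ T_m-\tfrac b4\big(S([m])-t\big)_+\Big\},\qquad w(t)=\min_{J_1,\dots,J_k}\mathbb P\Big(\max_jS(J_j)\le t\Big),$$
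where the minimum is over $m$-element subsets of $[n]$.

**Lemma 1.** *Let $(T,P)$ be an alternative. If $\mathbb ET^*<0$, then the power $\beta$ of every level-$\alpha$, $k$-evaluation test of $H_{\rm mean}$ satisfies $\beta\,w(t)\le\alpha$. The same holds for $H_{\rm med}$ if $\mathbb P(T^*>0)<1/2$.*

*Proof.* Keep $n$ fixed. Draw a pool $W_1,\dots,W_M$ i.i.d. from $P$, with independent uniform signs $e_1,\dots,e_M$. The pool records are almost surely distinct. Let $P'$ be uniform on them. For a data set $D$, let $I(D)=\{i:W_i\text{ occurs in }D\}$, and put
$$H(D)=\Big(\sum_{i\in I(D)}e_i-\big|\,|I(D)|-m\,\big|-t\Big)_+,\qquad T'=\max\{-1,\ T-bH/4\}.$$
Adding or deleting a record changes $H$ by at most 2. Hence $T'$ has sensitivity at most $b$.

As $M\to\infty$, an $m$-sample from $P'$ has no repeats with probability tending to one. On such a sample, $T'$ is the function of signed records that defines $T^*$. The law of large numbers for U-statistics therefore gives
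$$\mathbb E_{P'}T'_m\to\mathbb ET^*,\qquad \mathbb P_{P'}(T'_m>0)\to\mathbb P(T^*>0)$$
in probability over the pool. So $(T',P')$ lies in the null with probability tending to one. Averaged over the pool, the test rejects at $(T',P')$ with probability at most $\alpha+o(1)$.

We next bound this probability from below. The $n$ sampled pool indices are distinct with probability $1-o(1)$. Condition on this, and relabel them $1,\dots,n$. The data are then i.i.d. from $P$ and independent of the signs and of $W_{n+1},\dots,W_M$.

Run the test with the original metric $T$. Its queries $D_1,\dots,D_k$ and its decision depend only on the data and the seed. Since $P$ is nonatomic, almost surely no query contains a record $W_i$ with $i>n$. Thus $I(D_j)\subset[n]$.

By a fixed rule, choose an $m$-element set $J_j\subset[n]$ that contains $I(D_j)$ or is contained in it. The two sets differ in exactly $\big||I(D_j)|-m\big|$ elements, so
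$$H(D_j)\le\Big(\sum_{i\in J_j}e_i-t\Big)_+ .$$
Given the data and the seed, all these bounds vanish with probability at least $w(t)$. On that event $T'(D_j)=T(D_j)$ for every $j$. By induction on $j$, the run with $T'$ makes the same queries and reaches the same decision.

The averaged rejection probability is therefore at least $\beta w(t)-o(1)$. Let $M\to\infty$. ∎

We also record a sufficient condition for $\mathbb ET^*<0$. Let $t=x\sqrt m$ and $\pi_x=\mathbb P\big(S([m])\ge(x+1)\sqrt m\big)$. On the event defining $\pi_x$,
$$T_m-T^*\ge\min\{1+T_m,u\}\ge u(1+T_m)/2,\qquad\text{where } u=\tfrac14v\sqrt{m/n}.$$
That event is independent of $T_m$, and $T^*\le T_m$ always. Hence
$$\mathbb ET_m<\tfrac18\,v\,\pi_x\sqrt{m/n}\quad\Longrightarrow\quad\mathbb ET^*<0.\tag{1}$$

### A.2 Proof of Theorem 1

Let $p=1/(1+\delta)$ in (a) and $p=1/2$ in (b).

**No test does better.** Fix $p'\in(0,p)$ and take $t=\Phi^{-1}(p')\sqrt m$.

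In (a), we have $b\sqrt m\to\infty$. So $T^*$ converges in law to a variable that equals $\delta$ with probability $p'$ and $-1$ otherwise. Thus $\mathbb ET^*\to p'(1+\delta)-1<0$.

In (b), the event $T^*>0$ requires $S([m])<t+4T_m/b$, and $T_m/b=o_P(\sqrt m)$. Thus $\limsup\mathbb P(T^*>0)\le p'<1/2$.

In both cases Lemma 1 gives $\beta^*w(t)\le\alpha$ for large $n$.

Take sets $J_j$ attaining $w(t)$. Every subsequence has a further subsequence along which the frequencies of the $2^k$ membership patterns converge. Along it, $|J_i\cap J_j|/m\to\Sigma_{ij}$ for some $\Sigma\in\mathcal C_{k,\lambda}$. The multivariate central limit theorem then gives $w(t)\to Q_\Sigma(p')$. Hence $\liminf w(t)\ge\omega_{k,\lambda}(p')$. Let $p'\uparrow p$.

**The bound is attained.** A minimizer in the definition of $\omega_{k,\lambda}(p)$ comes from a law on subsets of $[k]$ whose $k$ marginals all equal $\lambda$. Move a little mass to the full set, and then much less to the uniform law on singletons. The marginals remain equal and now exceed $\lambda$.

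Laws with equal marginals form a rational polytope. We may therefore approximate by a rational law with the same properties. A rational law with denominator $N$ is a design with $\ell/N>\lambda$, which is admissible for large $n$. Its overlap matrix is nonsingular because the singletons contribute a positive diagonal matrix. By continuity, we can arrange $Q_\Sigma(p)\le\omega_{k,\lambda}(p)+\eta$.

Now use Theorem 4, whose proof in A.5 is independent of this one.

- In (a), fix $y\in(0,\delta)$. Under $H_{\rm mean}$, Markov's inequality for $1+T_m$ gives $\mathbb P(T_m>y)\le p_y:=1/(1+y)$.
- In (b), take $y=0$ and $p_y=1/2$.

Rejecting after a flag with probability $\min\{1,\alpha/(Q_\Sigma(p_y)+\eta)\}$ has level $\alpha$. Each $D_j$ is an i.i.d. sample that is fewer than $\ell$ records short of size $m$. So $T(D_j)$ is within $\ell b$ of a copy of $T_m$, and under the alternative a flag occurs with probability tending to one. Let $y\uparrow\delta$ in (a), and then let $\eta\downarrow0$. ∎

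### A.3 Proof of Theorem 2

**Lemma 2** ([17]). *Let $R$ be a $k\times k$ correlation matrix with $R\succeq\mathbf 1\mathbf 1^\top/k$, and let $G\sim N(0,R)$. Then $\mathbb P(G\le c\mathbf 1)\ge\Phi(c)^k$ for every real $c$.*

*Proof.* **Step 1.** Let $f_1,\dots,f_k$ be bounded log-concave functions with $\mathbb Ef_i(Z)=1$ and $\mathbb EZf_i(Z)=0$. We show that
$$\Pi(f):=\mathbb E\prod_i f_i(G_i)\ge1 .$$
For an independent copy $G'$,
$$\Pi(f)^2=\mathbb E\prod_i f_i\Big(\frac{G_i+G_i'}{\sqrt2}\Big)f_i\Big(\frac{G_i-G_i'}{\sqrt2}\Big).$$
Given $G$, the $i$th factor is even and log-concave in $G'_i$. Šidák's inequality, applied to superlevel sets, gives $\Pi(f)^2\ge\Pi(\tilde f)$, where
$$\tilde f_i(x)=\mathbb E\,f_i\Big(\frac{x+Z}{\sqrt2}\Big)f_i\Big(\frac{x-Z}{\sqrt2}\Big).$$
The function $\tilde f_i$ is bounded, and it is log-concave by Prékopa's theorem. Also, $\tilde f_i\varphi$ is the density of $(Y+Y')/\sqrt2$ for independent $Y,Y'$ with density $f_i\varphi$. We can therefore iterate, obtaining $\Pi(f)^{2^\nu}\ge\Pi(f^{(\nu)})$.

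By the central limit theorem, the masses that $f_i^{(\nu)}\varphi$ gives to $[-2,-1]$ and $[1,2]$ are bounded below for large $\nu$. Log-concavity then bounds $f_i^{(\nu)}$ below on $[-1,1]$. So $\liminf_\nu\Pi(f^{(\nu)})>0$, which forces $\Pi(f)\ge1$.

**Step 2.** By mixing $R$ with the identity and taking a limit, we may assume that $R$ is nonsingular. For $y>0$ put
$$\psi(y)=\min_a\log\mathbb E\big[e^{aZ}1\{Z\le y\}\big]=\min_a\big\{a^2/2+\log\Phi(y-a)\big\}.$$
The objective is coercive in $a$ and has positive second derivative. Its unique minimizer $a(y)$ is therefore smooth, and it solves $a=\varphi(y-a)/\Phi(y-a)$. It follows that $\psi'(y)=a(y)>0$. Moreover $\psi\le0$, and taking $a=1/y$ shows that $\psi(y)\to-\infty$ as $y\downarrow0$.

Consequently
$$\Psi(h)=\sum_i\psi(c+h_i)-\tfrac12h^\top R^{-1}h$$
attains its maximum on $\{h:c+h_i>0\text{ for all }i\}$. At a maximizer $h$, we have $R^{-1}h=a$ with $a_i=a(c+h_i)$. A Gaussian change of measure gives
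$$\mathbb P(G\le c\mathbf 1)=e^{-h^\top R^{-1}h/2}\ \mathbb E\prod_ie^{a_iG_i}1\{G_i\le c+h_i\}\ \ge\ e^{\Psi(h)}.$$
The inequality is Step 1, which applies because the first-order condition for $a_i$ centers the $i$th factor.

Finally, put $u=\varphi(c)/\Phi(c)$. Then $c+u>0$ and $a(c+u)=u$, so $\psi(c+u)=u^2/2+\log\Phi(c)$. The hypothesis on $R$ gives $\mathbf 1^\top R^{-1}\mathbf 1\le k$. Hence $\Psi(h)\ge\Psi(u\mathbf 1)\ge k\log\Phi(c)$. ∎

We now prove the theorem. If $\lambda k\le1$, disjoint events attain the lower bound $p^k$ of Section 2.3.

Otherwise, let $\Sigma\in\mathcal C_{k,\lambda}$. The matrix $\Sigma-\lambda\mathbf 1\mathbf 1^\top$ is $1/\lambda$ times the covariance matrix of the indicators of the $E_j$, so it is positive semidefinite. Since $\rho+(1-\rho)/k=\lambda$, the matrix
$$R=\frac{\Sigma-\rho\mathbf 1\mathbf 1^\top}{1-\rho}$$
satisfies the hypothesis of Lemma 2. Write a $N(0,\Sigma)$ vector as $\sqrt\rho Z\mathbf 1+\sqrt{1-\rho}\,G$, with $G\sim N(0,R)$ independent of $Z$. Conditioning on $Z$ and applying Lemma 2 gives the bound.

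If $\lambda k$ is an integer, let $E_j$ be the event that a uniformly random $\lambda k$-subset of $[k]$ contains $j$. Then $\Sigma_{ij}=\rho$ for $i\ne j$, so $R$ is the identity and equality holds. ∎

### A.4 Proof of Theorem 3

**Part (a).** Choose $1-\lambda<\gamma_1<\gamma_2<\gamma$. Put $x_i=\sqrt{2\gamma_i\log k}$ and $t=x_2\sqrt m$. Since $x_2=O(\sqrt{\log n})$, binomial moderate deviations give $\pi_{x_2}=k^{-\gamma_2+o(1)}$. So the hypothesis of (1) holds for large $n$.

For $|J|=m$, write $S(J)=\frac mnS([n])+R_J$. The squared coefficients of the signs in $R_J$ sum to $m(1-m/n)$. McDiarmid's inequality and a union bound give
$$1-w(t)\le\mathbb P\Big(\tfrac mnS([n])>(x_2-x_1)\sqrt m\Big)+k\exp\Big(-\frac{x_1^2}{2(1-m/n)}\Big)\to0 .$$
Lemma 1 yields $\limsup\beta^*\le\alpha$. The test that ignores the data attains $\alpha$.

**Part (b).** Fix integers $\ell,N$ with $\lambda<\ell/N<1-\gamma$, and fix $q\in(\gamma,1-\ell/N)$. Form $L=\lfloor m/\ell\rfloor$ blocks of $N$ records. Let $D$ contain $\ell$ records chosen uniformly from each block, independently across blocks. Let $X$ denote the data.

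**Lemma 3.** *There are $s,\epsilon\in(0,1)$, depending only on $q,\ell,N$, with the following property. Let $f>0$ be a function of $D$ such that changing the records from one block changes $\log f$ by at most $\epsilon$. Then $U=\mathbb E[f(D)\mid X]$ satisfies*
$$\mathbb EU^{-s}\le\big(\mathbb Ef(D)^q\big)^{-s/q}.$$

*Proof.* Suppose $Y$ has oscillation at most $\epsilon$ and $|a|\le1$. Tilting by $e^{aY}$ changes its variance by a factor between $e^{-\epsilon}$ and $e^{\epsilon}$. Taylor's formula therefore gives
$$\tfrac12a^2e^{-\epsilon}\operatorname{Var}Y\le\log\mathbb Ee^{aY}-a\,\mathbb EY\le\tfrac12a^2e^{\epsilon}\operatorname{Var}Y.\tag{2}$$

First take one block and put $g=\log f$. By Hoeffding's bound, $\mathbb E\operatorname{Var}(g\mid X)\ge(1-\ell/N)\operatorname{Var}g$. Also,
$$\operatorname{Var}\log U\le\frac{\operatorname{Var}f}{(\inf f)^2}\le e^{2\epsilon}\operatorname{Var}g .$$
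Apply (2) to $\log U$ with $a=-s$, and conditionally to $g$ with $a=1$. This gives
$$-\tfrac1s\log\mathbb EU^{-s}\ \ge\ \mathbb Eg+\tfrac12\big\{e^{-\epsilon}(1-\ell/N)-se^{3\epsilon}\big\}\operatorname{Var}g .$$
For small $s$ and $\epsilon$, the expression in braces is at least $qe^\epsilon$. By (2), the right side is then at least $\frac1q\log\mathbb Ef^q$. This proves the one-block case.

For $L$ blocks, let $f_i$ be the $L^q$ norm of $f$ over the selected records of blocks $i+1,\dots,L$. It is symmetric within each block and inherits the oscillation bound. Put $U_i=\mathbb E[f_i\mid X]$.

Fix the first $i-1$ blocks. Then $U_i$ is an average, over the selections in those blocks, of functions to which the one-block case applies. The functional $W\mapsto(\mathbb EW^{-s})^{-1/s}$ is concave by the reverse Minkowski inequality. Hence
$$\mathbb E\big[U_i^{-s}\mid\text{first }i-1\text{ blocks}\big]\le U_{i-1}^{-s}.$$
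Iterate from $U_L=U$ down to $U_0=(\mathbb Ef^q)^{1/q}$. ∎

The test draws $k$ conditionally independent copies of $D$ and rejects if $T\ge\delta$ on all of them. For large $n$ we have $\ell b\le\delta/4$. Since $T(D)$ is within $\ell b$ of a copy of $T_m$, the power bound follows from a union bound.

Under $H_{\rm mean}$, we have $\mu:=\mathbb ET(D)\le\delta/4$. Put
$$\pi=\mathbb P\big(T(D)<\delta/2\big),\qquad Y=\big(\mu+\delta/4-T(D)\big)_+ .$$
Then $\mathbb EY\ge\delta/4$ and $\mathbb P(Y>0)\le\pi$. If $v=1$, the bound $Y\le3$ gives $\pi\ge\delta/12$. If $v=b\sqrt n$, McDiarmid's inequality with $y_0=2v\sqrt{\log k}$ gives
$$\frac\delta4\le\pi\Big(\frac\delta4+y_0\Big)+\int_{y_0}^\infty e^{-y^2/(2v^2)}\,dy\le\pi\Big(\frac\delta4+y_0\Big)+vk^{-2}.$$
In both cases $\pi\ge k^{-\gamma-o(1)}$, uniformly over the null.

Apply Lemma 3 to
$$f=\exp\Big\{-\frac{\epsilon\,(T-\delta/2)_+}{2\ell b}\Big\},$$
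for which $\mathbb Ef^q\ge\pi$. Let $u=\mathbb P(T(D)<\delta\mid X)$. Since $b\log k=o(\delta)$, for large $n$ we have $U\le u+e^{-\epsilon\delta/(4\ell b)}\le u+1/k$. Using $e^{-x}\le x^{-s}$, the rejection probability satisfies
$$\mathbb E(1-u)^k\le e\,\mathbb Ee^{-kU}\le e\,k^{-s}\pi^{-s/q}\le k^{-s(1-\gamma/q)+o(1)}\to0 .\qquad∎$$

### A.5 Proof of Theorem 4

Let $F$ be the distribution function of $G\sim N(0,\Sigma)$. For $u\in(0,1)^k$, put $a_j=\Phi^{-1}(u_j)$ and $\Lambda(u)=F(a)$. The function $\Lambda$ is smooth, increasing, and 1-Lipschitz in each coordinate. Subscripts on $F$ and $\Lambda$ denote partial derivatives.

We have
$$F_i=\varphi(a_i)\,\mathbb P\big(G_j-\Sigma_{ij}G_i\le a_j-\Sigma_{ij}a_i\text{ for all }j\ne i\big).$$
Differentiating shows that $F_{ij}\ge0$ for $i\neq j$, and that $F_{ii}+a_iF_i=-\sum_{j\ne i}\Sigma_{ij}F_{ij}$. So for any vector $\Delta$, writing $d_i=\Delta_i/\varphi(a_i)$,
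$$\sum_{i,j}\Lambda_{ij}\Delta_i\Delta_j=\sum_{i<j}F_{ij}\big\{2d_id_j-\Sigma_{ij}(d_i^2+d_j^2)\big\}.\tag{3}$$

We may assume $\eta<1$. Put $\zeta=\eta/(4k)$, and for $r>\ell$ let
$$f(D)=\zeta+(1-2\zeta)\min\Big\{1,\ \frac{(T(D)-y-\ell b)_+}{(r-\ell)b}\Big\}.$$
Since $T(D_j)$ is within $\ell b$ of a copy of $T_m$, we have $\mathbb Ef(D_j)\le p+\zeta$.

Let $M_t$ be the conditional expectation of $(f(D_1),\dots,f(D_k))$ given the first $t$ blocks. This martingale stays in $[\zeta,1-\zeta]^k$. Its increments satisfy
$$|\Delta_{t,j}|\le\frac{2\ell}{r-\ell},\qquad\sum_t\mathbb E\Delta_{t,j}^2\le1 .$$

Condition on the first $t-1$ blocks. Then $\Delta_{t,j}$ is a centered symmetric function of the records in positions $S_j$ of block $t$. Two increments $\Delta_{t,i}$ and $\Delta_{t,j}$ are independent given the records in $S_i\cap S_j$. By Cauchy–Schwarz and Hoeffding's bound, their covariance is at most $\Sigma_{ij}$ times the product of their standard deviations. Hence (3), evaluated at $M_{t-1}$ with $\Delta=\Delta_t$, has nonpositive conditional expectation.

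The third derivatives of $\Lambda$ are bounded on $[\zeta,1-\zeta]^k$. Summing Taylor expansions over $t$ gives a constant $C=C(\Sigma,\zeta)$ such that
$$\mathbb E\Lambda(M_L)\le\Lambda(M_0)+C\sum_{t,j}\mathbb E|\Delta_{t,j}|^3\le Q_\Sigma(p)+k\zeta+\frac{2Ck\ell}{r-\ell}.$$
When the algorithm flags, every $f(D_j)$ equals $1-\zeta$, so $\Lambda(M_L)\ge1-k\zeta$. Therefore
$$\mathbb P(\text{flag})\le Q_\Sigma(p)+\frac\eta2+\frac{2Ck\ell}{r-\ell}.$$
Take $r=\ell+4Ck\ell/\eta$. ∎

### A.6 Proof of Theorem 5

When $m=n$, the only $m$-element subset of $[n]$ is $[n]$ itself. So $w(x\sqrt n)\to\Phi(x)$ for every budget.

**Part (a).** The first half of A.2 applies with $\omega_{k,\lambda}(p)$ replaced by $p$, which gives the upper bounds. To attain them, evaluate $T_n$ once. For $H_{\rm mean}$, reject with probability $\min\{1,\alpha(1+T_n)\}$. For $H_{\rm med}$, reject with probability $\min\{1,2\alpha\}$ when $T_n>0$. Both tests have level $\alpha$ and the stated limiting power.

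**Part (b).** For each fixed $x$, we have $\pi_x\to1-\Phi(x+1)>0$. So the hypothesis of (1) holds for large $n$. By Lemma 1, a test with power $\beta$ has worst-case null rejection probability at least $\beta\,(\Phi(x)-o(1))$. Letting $x\to\infty$ proves both claims. ∎
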